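\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{result}{Result}[section]
\newcommand{\E}{\mathrm{E}}

\title{A short proof of asymptotic optimality for conditional tests\\
in an equicorrelated multiple testing set up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Roy \& Bhandari (2020) that compares
fixed cut-off tests with the Neyman--Pearson test in an equicorrelated normal
mixture, as the signal scale $\tau$ grows. Each test accepts on an interval
whose centre determines its radius. One bound on this radius and one passage to
the limit give all four parts of the theorem. The fourth part needs a
correction. At a fixed level, the excess type II error is $o(1/\tau)$ for the
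test centred at the conditional null mean. For the uncentred test this is false
unless that mean vanishes identically. We find the exact leading term of its
excess, which becomes relatively negligible as the level tends to zero.
\end{abstract}

\section{Introduction:}
When many hypotheses are tested together, dependence among the test statistics
affects both the error rates and the attainable power. For independent
observations from a normal scale mixture, Bogdan et al.\ (2011) characterised
the fixed threshold rules that are asymptotically Bayes optimal under sparsity.
Roy \& Bhandari (2020) made both the noise and the effects of that model
equicorrelated. After conditioning on two common factors, they compared a fixed
cut-off test with the most powerful test. Their main theorem, Result 4.1 of that
paper, gives the cut-offs and the expected type II errors of the two tests. Its
proof solves for the roots of the likelihood ratio equation, expands the roots
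and the critical constant in $\tau$, and then expands each power function
separately.

Removing a common factor before testing is a familiar device; see Friguet et al.\
(2009). Roy \& Bhandari (2022) and Ghosh \& Chakrabarti (2026) used it to obtain
asymptotic Bayes optimality under equicorrelated and one-factor noise,
respectively. Both papers take the effects to be independent, so their models do
not include the present one. We know of no other proof of the 2020 theorem.

In this paper we compute neither the roots nor the critical constant, and we use
no series expansion. We need only the \emph{centre} of each acceptance interval.
For the most powerful test this is the vertex of a parabola, and the level then
controls the radius. The alternative density is asymptotically flat, so the
conditional type II error of each test is asymptotically proportional to its
radius. This argument also shows that the fourth part of the theorem cannot hold
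in its most literal reading. The correct statement is in Section~\ref{sec:main},
and the proofs are collected in Section~\ref{sec:proofs}.

\section{Model \& statement of the problem:}
\subsection{The model:}
The model is that of Roy \& Bhandari (2020). Let $\eta_1,\dots,\eta_n$ be
unobserved i.i.d.\ Bernoulli$(p)$ variables, $0<p<1$. Put
$\sigma_i=\sqrt{\sigma_0^2+\eta_i\tau^2}$,
$D=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ and
$\Sigma_j=(1-\rho_j)I+\rho_j\mathbf{11}'$ for $j=1,2$. The effects
$\boldsymbol\mu$ and the observations $\mathbf X$ satisfy
\[
\boldsymbol\mu\mid\boldsymbol\eta\sim\mathrm{MVN}(\mathbf 0,D\Sigma_2D),
\qquad
\mathbf X\mid\boldsymbol\mu,\boldsymbol\eta\sim
\mathrm{MVN}(\boldsymbol\mu,\sigma_\epsilon^2\Sigma_1).
\]
Here $\sigma_\epsilon>0$, $\sigma_0\ge0$, $\tau>0$, and
\begin{equation}\label{eq:assume}
0\le\rho_1\le1,\qquad 0\le\rho_2<1,\qquad
\Phi_0:=\sigma_\epsilon^2(1-\rho_1)+\sigma_0^2(1-\rho_2)>0.
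\end{equation}
Conditions \eqref{eq:assume} are implicit in the original paper, which uses
$\rho_1,\rho_2$ as variances and divides by $1-\rho_2$ and by $\Phi_0$.

\subsection{The problem:}
For each $i$ we test $H_{0i}:\eta_i=0$ against $H_{1i}:\eta_i=1$ at level
$\alpha\in(0,1)$. We ask how much power a fixed cut-off loses as
$\tau\uparrow\infty$ with the other parameters fixed. We write $\Phi$ and $\phi$
for the standard normal distribution function and density, and put
\[
z_\gamma=\Phi^{-1}(1-\gamma),\qquad h=\sqrt{\Phi_0}\,z_{\alpha/2}.
\]

\section{Independence through common factors:}
We use the classical representation of equicorrelated normal variables (see
Curnow \& Dunnett (1962)), as Roy \& Bhandari do.

\begin{result}\label{res:factor}
Let $P_{ji}\sim N(0,1-\rho_j)$ and $Q_j\sim N(0,\rho_j)$, for $j=1,2$ and
$i=1,\dots,n$, be independent of one another and of $\boldsymbol\eta$. The joint
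law of $(\boldsymbol\eta,\mathbf X)$ is realised by
\[
X_i=\sigma_\epsilon(P_{1i}+Q_1)+\sigma_i(P_{2i}+Q_2),\qquad i=1,\dots,n.
\]
\end{result}

Thus the $X_i$ are independent given $Q=(Q_1,Q_2)$. Fix $i$ and define
\[
\mu_0=\sigma_\epsilon Q_1+\sigma_0Q_2,\qquad Y=X_i-\mu_0,\qquad
d=\sqrt{\sigma_0^2+\tau^2}-\sigma_0,\qquad a=(1-\rho_2)\tau^2.
\]
Note that $0<d\le\tau$ and $d/\tau\to1$. Given $Q$, the hypotheses become
\begin{equation}\label{eq:hyp}
H_{0i}:\ Y\sim N(0,\Phi_0),\qquad H_{1i}:\ Y\sim N(dQ_2,\Phi_0+a).
\end{equation}
We denote these two conditional densities by $f_0$ and $f_1$.

\section{Comparison with the Neyman--Pearson test:}\label{sec:main}
We use the lemma of Neyman \& Pearson (1933) in the following form. If the test
that rejects when $f_1/f_0>k$ has size $\alpha$, and $\{f_1/f_0=k\}$ is a null
set, then it is the most powerful level $\alpha$ test, uniquely up to null sets.

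Consider three tests, each of conditional size $\alpha$ given $Q$:
\begin{itemize}
\item the \emph{uncentred} test, which rejects when $|X_i|>K$, where $K=K(Q)$;
\item the \emph{centred} test, which rejects when $|X_i-\mu_0|>h$;
\item the \emph{N.P.\ test}, which is most powerful for \eqref{eq:hyp}.
\end{itemize}
Roy \& Bhandari state their theorem with the first test. Their simulations use
the second, with $\mu_0$ and $h$ replaced by empirical values. Let $\beta_U$,
$\beta_C$ and $\beta_{NP}$ be the three conditional type II errors, averaged
over $Q$. Let $g$ be the $N(0,1-\rho_2)$ density, and let
$V=\mathrm{Var}(\mu_0)=\sigma_\epsilon^2\rho_1+\sigma_0^2\rho_2$.

\begin{result}\label{res:main}
Fix any $\alpha\in(0,1)$ and let $\tau\uparrow\infty$.
\begin{enumerate}
\item The uncentred cut-off is $K=\mu_0+t\sqrt{\Phi_0}$, where $t$ is the unique
root of
\[
\alpha=2-\Phi(t)-\Phi\big(t+2\mu_0/\sqrt{\Phi_0}\big).
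\]
\item For each value of $Q$, the N.P.\ test rejects exactly when $X_i$ lies
outside an interval with end points
$\mu_0\pm\sqrt{\Phi_0}\,z_{\alpha/2}+O(1/\tau)$.
\item The N.P.\ test has
\[
\beta_{NP}=\frac1\tau\,\frac{2\sqrt{\Phi_0}\,z_{\alpha/2}}{\sqrt{2\pi}}
+o\Big(\frac1\tau\Big).
\]
\item With $\Delta(\alpha)=2\,\E[(K-h)\,g(Q_2)]$,
\[
\beta_C-\beta_{NP}=o\Big(\frac1\tau\Big),\qquad
\beta_U-\beta_{NP}=\frac{\Delta(\alpha)}{\tau}+o\Big(\frac1\tau\Big).
\]
If $V=0$ then $\Delta(\alpha)=0$. If $V>0$ then
$0<\Delta(\alpha)\le\frac2\pi\sqrt{V/(1-\rho_2)}$.
\end{enumerate}
\end{result}

\paragraph{Remarks:}
\begin{enumerate}
\item Parts 1--3 are those of the original theorem, with $O(1/\tau)$ in place of
$o(1)$ in part 2. As in that theorem, $Q$ is treated as given, and the
estimation of $\mu_0$ is not considered.

\item The original part 4 asserts, for small $\alpha$, an excess error of
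$o(1/\tau)$. Its proof replaces $t$ by $z_{\alpha/2}+o(z_{\alpha/2})$, which is
an approximation as $\alpha\downarrow0$. The conclusion of that calculation is
therefore
\[
\lim_{\tau\to\infty}\tau(\beta_U-\beta_{NP})=o(z_{\alpha/2})
\qquad(\alpha\downarrow0).
\]
Part 4 above proves this and improves the right side to $O(1)$. In particular
\[
\lim_{\alpha\downarrow0}\ \lim_{\tau\to\infty}\ \beta_U/\beta_{NP}=1 .
\]

\item At a \emph{fixed} level, the $o(1/\tau)$ assertion always holds for the
centred test. For the uncentred test it is \emph{false} whenever $V>0$, however
small the level, so we do not claim it. For example, take $\sigma_0=\rho_2=0$,
$\rho_1=\frac12$ and $\alpha=0.05$. Each rejection tail has null probability at
most $\alpha$, so $K\ge|\mu_0|+\sqrt{\Phi_0}\,z_\alpha$. Here $V=\Phi_0$, and
hence
\[
\frac{\beta_U}{\beta_{NP}}\longrightarrow\frac{\E K}{h}
\ge\frac{\sqrt{2/\pi}+z_{0.05}}{z_{0.025}}>1.24 .
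\]
\end{enumerate}

\section{Behaviour at finite $\tau$:}
The original paper examines finite $\tau$ by simulation. For the centred test an
explicit bound is available. It is a supplement, and the proof of
Result~\ref{res:main} does not use it.

\begin{result}\label{res:finite}
For every $\tau>0$ and $\alpha\in(0,1)$,
\[
1\le\frac{\beta_C}{\beta_{NP}}\le1+\frac{\Phi_0}{(1-\rho_2)\tau^2}.
\]
\end{result}

Together with part 3 of Result~\ref{res:main}, this gives
$\beta_C-\beta_{NP}=O(\tau^{-3})$ at every fixed level.

\section{Proofs:}\label{sec:proofs}
\subsection{Proof of Result \ref{res:factor}}
\begin{proof}
Given $\boldsymbol\eta$, both vectors are normal with mean $\mathbf 0$ and
covariance $\sigma_\epsilon^2\Sigma_1+D\Sigma_2D$.
\end{proof}

\subsection{Proof of Result \ref{res:main}}
\begin{proof}
\textbf{The radius.} For each real $c$ there is exactly one $r(c)>0$ for which
the test ``reject when $|Y-c|>r(c)$'' has conditional size $\alpha$. We call $c$
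its centre. We have $r(0)=h$ and
\begin{equation}\label{eq:radius}
h<r(c)\le h+|c|\qquad(c\ne0).
\end{equation}
The upper bound holds because the interval with centre $c$ and radius $h+|c|$
contains $[-h,h]$. For the lower bound, the derivative in $c$ of
$\int_{c-h}^{c+h}f_0$ is $f_0(c+h)-f_0(c-h)$, which has the sign of $-c$. So
this integral is less than $1-\alpha$ when $c\neq0$. (This is the familiar
one-dimensional case of the inequality of Anderson (1955).)

\medskip\noindent
\textbf{The centres.} The centred test has centre $0$. The uncentred test has
centre $-\mu_0$, so $K=r(-\mu_0)$. If we write $K=\mu_0+t\sqrt{\Phi_0}$, it
rejects when $Y>t\sqrt{\Phi_0}$ or $Y<-t\sqrt{\Phi_0}-2\mu_0$. Its size is thus
$2-\Phi(t)-\Phi(t+2\mu_0/\sqrt{\Phi_0})$, an expression strictly decreasing in
$t$. This proves part 1.

By \eqref{eq:hyp}, $2\log(f_1(y)/f_0(y))$ equals
\[
\frac{y^2}{\Phi_0}-\frac{(y-dQ_2)^2}{\Phi_0+a}
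\]
up to a term free of $y$. This is a convex parabola with vertex
\begin{equation}\label{eq:vertex}
c_\tau=-\frac{\Phi_0\,d}{a}\,Q_2,\qquad\text{and}\qquad
|c_\tau|\le\frac{\Phi_0|Q_2|}{(1-\rho_2)\,\tau}.
\end{equation}
The likelihood ratio is therefore a strictly increasing function of
$|y-c_\tau|$, and the N.P.\ test is the test with centre $c_\tau$. On the scale
of $X_i$ its end points are $\mu_0+c_\tau\pm r(c_\tau)$. By \eqref{eq:radius}
they lie within $2|c_\tau|$ of $\mu_0\pm h$. This proves part 2.

\medskip\noindent
\textbf{The limit.} Fix $Q$. Since $d/\tau\to1$,
\[
\tau f_1(y)=\frac{\tau}{\sqrt{\Phi_0+a}}\,
\phi\Big(\frac{y-dQ_2}{\sqrt{\Phi_0+a}}\Big)\longrightarrow g(Q_2)
\]
uniformly for $y$ in bounded sets. Also $\tau f_1\le g(0)$ everywhere. Let $c$
be any of the three centres $-\mu_0$, $0$, $c_\tau$. By \eqref{eq:radius} and
\eqref{eq:vertex}, $c$ stays bounded and $r(c)$ tends to a limit $R$, equal to
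$K$, $h$, $h$ respectively. Hence
\[
\tau\int_{c-r(c)}^{c+r(c)}f_1(y)\,\mathrm{d}y\longrightarrow2R\,g(Q_2).
\]
The left side is at most $2g(0)(h+|c|)$. For $\tau\ge1$ this is bounded by a
constant multiple of $1+|Q_1|+|Q_2|$, and the law of $Q$ does not involve
$\tau$. Dominated convergence gives
\begin{equation}\label{eq:limit}
\tau\beta_U\to2\,\E[K\,g(Q_2)],\qquad
\tau\beta_C\to2h\,\E g(Q_2),\qquad
\tau\beta_{NP}\to2h\,\E g(Q_2).
\end{equation}
Now $\E g(Q_2)$ is the density at $0$ of $P_{2i}+Q_2\sim N(0,1)$, namely
$1/\sqrt{2\pi}$. This proves part 3.

Subtracting the limits in \eqref{eq:limit} gives both formulas of part 4. If
$V=0$, then $\mu_0=0$ and $K=h$ almost surely. If $V>0$, then $\mu_0\ne0$ almost
surely, so $0<K-h\le|\mu_0|$ by \eqref{eq:radius}. Therefore
\[
0<\Delta(\alpha)\le2g(0)\,\E|\mu_0|=\frac2\pi\sqrt{\frac{V}{1-\rho_2}}.
\qedhere
\]
\end{proof}

\subsection{Proof of Result \ref{res:finite}}
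\begin{proof}
The N.P.\ test is most powerful for each $Q$, so $\beta_{NP}\le\beta_C$. Under
$H_{1i}$ we have $Y=dQ_2+W$, with $W\sim N(0,\Phi_0+a)$ independent of $Q$. Put
$\lambda=1+\Phi_0/a$, and let $v$ be the unconditional standard deviation of
$Y$. By \eqref{eq:vertex}, $Y-c_\tau=\lambda dQ_2+W$ is normal with mean $0$ and
standard deviation at most $\lambda v$. The function $G=2\Phi-1$ is concave on
$[0,\infty)$ and $G(0)=0$. Since $r(c_\tau)\ge h$,
\[
\beta_{NP}\ge P_{H_{1i}}\big(|Y-c_\tau|\le h\big)
\ge G\Big(\frac{h}{\lambda v}\Big)
\ge\frac1\lambda\,G\Big(\frac hv\Big)=\frac{\beta_C}{\lambda}.\qedhere
\]
\end{proof}

\end{document}
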